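\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\Od}{\Omega_{\delta}}
\newcommand{\Wd}{\omega_{\delta}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dz}{\,\mathrm{d}z}
\newcommand{\grad}{\mathcal{G}_{\delta}}
\newcommand{\Ld}{L_{\delta}}
\newcommand{\Rd}{R_{\delta}}
\newcommand{\Uz}{\mathbb{U}_0}
\newcommand{\Udz}{\mathbb{U}_{\delta,0}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qd}{\mathbb{Q}_{\delta}}
\newcommand{\knl}{{\ddot{\kappa}}}
\newcommand{\qnl}{{\ddot{q}}}
\newcommand{\pnl}{{\ddot{p}}}
\newcommand{\rnl}{{\ddot{r}}}
\newcommand{\Id}{{\hat{I}}}
\newcommand{\Ip}{{\check{I}}}
\newcommand{\Idloc}{\Id_{\mathrm{loc}}}
\newcommand{\Iploc}{\Ip_{\mathrm{loc}}}
\newcommand{\kadm}{\mathbb{A}}
\newcommand{\kadmd}{\kadm_{\delta}}
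\newcommand{\kadmb}{\kadm_{\bar\delta}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Reciprocity and a short proof of the local limit of nonlocal control in the conduction coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Evgrafov and Bellido that nonlocal compliance minimization converges to its local counterpart as the horizon vanishes. The proof covers the $\Gamma$-convergence of the reduced objectives and the convergence of optimal values, designs and fluxes, under the original hypotheses. One half of the $\Gamma$-convergence comes from expanding a square, and the same square identifies the limit of the fluxes. The other half comes from testing the nonlocal state equation with the local temperature. We need no inf-sup theory, no recovery fluxes and no nonlocal compactness theorem. The uniform Poincar\'e inequality is obtained by a change of variables.
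\end{abstract}

\noindent\textbf{Keywords:} optimal design, nonlocal diffusion, $\Gamma$-convergence, reciprocity

\noindent\textbf{MSC classification:} 49J21, 49J45, 80M50

\section{Introduction}

In nonlocal diffusion, as in peridynamics, two points interact whenever their distance is less than a horizon $\delta$; see~\cite{Du19}. A basic test of such a model is whether the classical one is recovered as $\delta\searrow0$. For optimal design this test is more demanding than for a single equation, since the coefficients are merely measurable, change with $\delta$, and are known to converge only weakly. The model case is the problem of C\'ea and Malanowski~\cite{CM70}, in which a limited amount of conductivity is distributed so as to minimize the compliance.

Nonlocal design problems of this kind were first studied in terms of temperatures, see~\cite{AM15,EB20}; more recent developments include~\cite{MSS25,Evg26}. This primal approach draws on the results of Bourgain, Brezis and Mironescu~\cite{BBM01} and Ponce~\cite{Pon04}, and on a lower bound for nonlocal energies with a measurable coefficient, the generalized Ponce inequality of Mu\~noz~\cite{Mun21}. For fractional kernels, Fern\'andez Bonder and Salort~\cite[Lemma~3.4]{FBS26} have recently proved such a bound by duality.

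Evgrafov and Bellido~\cite{EB21} formulated the problem in terms of two-point fluxes. Their main result, \cite[Theorem~6.4]{EB21}, gives the $\Gamma$-convergence of the reduced objectives and the convergence of optimal values, designs and fluxes. The proof starts from a uniform Poincar\'e inequality, quoted from~\cite{EB20}, and deduces a uniform inf-sup condition and the stability of a mixed problem. One estimate then follows from the weak compactness of the fluxes and a joint lower semicontinuity argument. For the other, a local flux is smoothed and converted to a two-point flux, its nonlocal divergence is computed as a principal value, and the error in the constraint is corrected by stability. Schytt and Evgrafov~\cite{SE23} extended this scheme to the $p$-Laplacian.

We prove the same theorem by comparing the nonlocal problem with a single function, the local temperature $u$. All that we need to know about $u$ is that its two-point flux is close in $L^2$ to an isometric copy of its local flux, and this follows from the continuity of translations. For weakly converging conductivities, the difference between the nonlocal and local objectives is then a square plus a vanishing error. For a fixed conductivity, the difference tends to zero because the state equations are symmetric. Apart from basic Hilbert space and integration theory, we use one classical fact about $H^1_0$, stated in~\eqref{eq:H10} below. The square also yields a strong convergence statement for the fluxes which is not part of the original theorem.

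Section~\ref{sec:problems} fixes the problems and the notation. Section~\ref{sec:state} proves the Poincar\'e inequality and solves the state equations, and Section~\ref{sec:lift} compares the local and two-point fluxes of a given temperature. Sections~\ref{sec:square} and~\ref{sec:recip} contain the two halves of the $\Gamma$-convergence. The latter ends with the main result, Theorem~\ref{thm:main}.

\section{Local and nonlocal optimal design problems}\label{sec:problems}

The setting is that of~\cite{EB21}. We fix a bounded Lipschitz domain $\Omega\subset\Rn$, a source $f\in L^2(\Omega)$, and numbers $0<\underline\kappa<\gamma<\overline\kappa$ and $\bar\delta>0$. For $0<\delta\le\bar\delta$ let $\Od=\Omega+B(0,\delta)$. The admissible conductivities are
\[
\begin{aligned}
\kadm&=\Big\{\,\kappa\in L^\infty(\Omega)\;\Big|\;\underline\kappa\le\kappa\le\overline\kappa,\ \int_\Omega\kappa\dx\le\gamma|\Omega|\,\Big\},\\
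\kadmd&=\{\,\kappa\in L^\infty(\Od)\mid\underline\kappa\le\kappa\le\overline\kappa,\ \kappa|_\Omega\in\kadm\,\}.
\end{aligned}
\]
These sets are compact and metrizable in their weak$^*$ topologies. We extend conductivities to $\Rn$ by the value $\underline\kappa$, so that $\kadm\subset\kadmd\subset\kadmb$. Temperatures, fluxes and $f$ are extended by zero. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ over $\Rn$ or $\Rn\times\Rn$, and $\ell(v)=(f,v)$. Limits as $\delta\searrow0$ are taken along an arbitrary sequence. The regularity of $\Omega$ enters only through the identity
\begin{equation}\label{eq:H10}
\Uz:=H^1_0(\Omega)=\{\,v\in H^1(\Rn)\mid v=0\text{ a.e.\ outside }\Omega\,\},
\end{equation}
which holds for bounded Lipschitz domains~\cite[Theorem~5.29]{AF03}.

The kernel $\Wd\ge0$ is radial, vanishes outside $B(0,\delta)$, and satisfies $\int|z|^2\Wd^2(z)\dz=n$. (In~\cite{EB21} this constant is written $K_{2,n}^{-1}$.) By rotational symmetry,
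\begin{equation}\label{eq:moment}
\int_{\Rn}(\xi\cdot z)^2\Wd^2(z)\dz=|\xi|^2,\qquad\xi\in\Rn.
\end{equation}
The nonlocal gradient and the two-point conductivity are given by
\[
\grad v(x,x')=[v(x)-v(x')]\Wd(x-x'),\qquad
\knl^{-1}(x,x')=\tfrac12[\kappa^{-1}(x)+\kappa^{-1}(x')].
\]
Other averages are treated in Remark~\ref{rem:means}. Let $\Udz=\{\,v\in L^2(\Omega)\mid\|\grad v\|<\infty\,\}$, and note that $\grad v$ vanishes outside $\Od\times\Od$ for $v\in\Udz$. The local and nonlocal divergences are the negative adjoints of $\nabla$ on $\Uz$ and of $\grad$ on $\Udz$. The fluxes with divergence $f$ therefore form the sets
\[
\begin{aligned}
\Q(f)&=\{\,q\in L^2(\Omega;\Rn)\mid(q,\nabla v)=-\ell(v)\ \ \forall v\in\Uz\,\},\\
\Qd(f)&=\{\,\qnl\in L^2(\Od\times\Od)\mid(\qnl,\grad v)=-\ell(v)\ \ \forall v\in\Udz\,\}.
\end{aligned}
\]
The potential energies, complementary energies and reduced objectives are
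\begin{align}
\Iploc(\kappa;v)&=\tfrac12(\kappa\nabla v,\nabla v)-\ell(v),&
\Ip(\knl;v)&=\tfrac12(\knl\grad v,\grad v)-\ell(v),\notag\\
\Idloc(\kappa;q)&=\tfrac12(\kappa^{-1}q,q),&
\Id(\knl;\qnl)&=\tfrac12(\knl^{-1}\qnl,\qnl),\notag\\
i(\kappa)&=\inf_{q\in\Q(f)}\Idloc(\kappa;q),&
i_\delta(\kappa)&=\inf_{\qnl\in\Qd(f)}\Id(\knl;\qnl).\label{eq:reduced}
\end{align}
Finally, the primal and dual design problems are
\begin{align}
p^*&=\sup_{\kappa\in\kadm}\,\inf_{v\in\Uz}\Iploc(\kappa;v),&
d^*&=\inf_{(\kappa,q)\in\kadm\times\Q(f)}\Idloc(\kappa;q),\label{eq:loc}\\
p^*_\delta&=\sup_{\kappa\in\kadmd}\,\inf_{v\in\Udz}\Ip(\knl;v),&
d^*_\delta&=\inf_{(\kappa,\qnl)\in\kadmd\times\Qd(f)}\Id(\knl;\qnl).\label{eq:nl}
\end{align}
In particular, $d^*=\inf_{\kadm}i$ and $d^*_\delta=\inf_{\kadmd}i_\delta$.

\section{Uniform Poincar\'e inequality and the state equations}\label{sec:state}

A textbook proof of the classical Poincar\'e inequality starts from $n\int v^2=-\int x\cdot\nabla(v^2)$. We use the same identity with a finite difference in place of the gradient. For another compactness-free proof of a nonlocal inequality of this type, see~\cite[Theorem~3.13]{FK22}.

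\begin{proposition}\label{prop:poincare}
Let $\Omega_{\bar\delta}\subset B(0,\rho)$. Then $\sqrt n\,\|v\|\le2\rho\|\grad v\|$ for all $0<\delta\le\bar\delta$ and $v\in\Udz$.
\end{proposition}
\begin{proof}
For $|z|<\delta$, both $v$ and $v_z=v(\cdot-z)$ vanish outside $B(0,\rho)$. A change of variables and the Cauchy--Schwarz inequality give
\[
|z|^2\|v\|^2=\int_{\Rn}(x\cdot z)(v_z^2-v^2)\dx\le2\rho|z|\,\|v\|\,\|v-v_z\|.
\]
Hence $|z|^2\|v\|^2\le4\rho^2\|v-v_z\|^2$. Multiply by $\Wd^2(z)$ and integrate in $z$.
\end{proof}

The usual relations between temperatures and fluxes now follow from the Riesz representation theorem.

\begin{proposition}\label{prop:state}
For each $\kappa\in\kadmb$ there are unique temperatures $u\in\Uz$ and $u_\delta\in\Udz$ with
\begin{equation}\label{eq:state}
(\kappa\nabla u,\nabla v)=\ell(v)\quad\forall v\in\Uz,\qquad
(\knl\grad u_\delta,\grad v)=\ell(v)\quad\forall v\in\Udz.
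\end{equation}
The fluxes $q=-\kappa\nabla u$ and $\qnl_\delta=-\knl\grad u_\delta$ are the unique minimizers in~\eqref{eq:reduced}, and
\begin{equation}\label{eq:values}
i(\kappa)=\tfrac12\ell(u)=-\min_{v\in\Uz}\Iploc(\kappa;v),\qquad
i_\delta(\kappa)=\tfrac12\ell(u_\delta)=-\min_{v\in\Udz}\Ip(\knl;v).
\end{equation}
The norms $\|u_\delta\|$, $\|\grad u_\delta\|$ and $\|\qnl_\delta\|$ are bounded uniformly in $\delta$ and $\kappa$.
\end{proposition}
\begin{proof}
A Cauchy sequence for the norm $\|\grad\cdot\|$ converges in $L^2(\Omega)$ by Proposition~\ref{prop:poincare}, and an a.e.\ convergent subsequence identifies the limit of its nonlocal gradients. Thus $\Udz$ is a Hilbert space on which $\ell$ is bounded, and the Riesz theorem provides $u_\delta$. The uniform bounds follow from $\underline\kappa\|\grad u_\delta\|^2\le\|f\|\|u_\delta\|$ and Proposition~\ref{prop:poincare}. By~\eqref{eq:state} we have $\qnl_\delta\in\Qd(f)$ and, for all $\pnl\in\Qd(f)$ and $v\in\Udz$,
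\[
\Id(\knl;\pnl-\qnl_\delta)=\Id(\knl;\pnl)-\tfrac12\ell(u_\delta),\qquad
\tfrac12\|\knl^{1/2}\grad(v-u_\delta)\|^2=\Ip(\knl;v)+\tfrac12\ell(u_\delta).
\]
This proves the nonlocal claims. The local ones follow in the same way, with $\kappa$ and $\nabla$ in place of $\knl$ and $\grad$.
\end{proof}

\section{Isometric lifting and the consistency of fluxes}\label{sec:lift}

For $p\in L^2(\Rn;\Rn)$ and $\qnl\in L^2(\Rn\times\Rn)$ put
\[
\Ld p(x,x')=p(x)\cdot(x-x')\,\Wd(x-x'),\qquad
\Rd\qnl(x)=\int_{\Rn}(x-x')\,\qnl(x,x')\,\Wd(x-x')\dx'.
\]
Here $\Rd$ is the flux recovery operator of~\cite{EB21}. The lifting $\Ld$ is an isometry by~\eqref{eq:moment}, and $\Rd$ is its adjoint by Fubini's theorem. Therefore
\begin{equation}\label{eq:iso}
\|\Ld p\|=\|p\|,\qquad(\qnl,\Ld p)=(\Rd\qnl,p),\qquad\Rd\Ld p=p,\qquad\|\Rd\qnl\|\le\|\qnl\|.
\end{equation}
The recovery fluxes of~\cite{EB21} are built from the antisymmetric part of $\Ld p$. We do not antisymmetrize, because $\Ld$ itself preserves norms and commutes with multiplication by functions of $x$.

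The next statement is the only approximation result we need. For constant $\kappa$ it is the first-order Taylor expansion of a Sobolev function in $L^2$, cf.~\cite{BBM01,Spe15}.

\begin{proposition}\label{prop:cons}
We have $\Uz\subset\Udz$. For fixed $\kappa\in\kadmb$ and $v\in H^1(\Rn)$, as $\delta\searrow0$,
\begin{equation}\label{eq:cons}
\|\knl\grad v-\Ld(\kappa\nabla v)\|\to0\qquad\text{and}\qquad\|\grad v-\Ld\nabla v\|\to0.
\end{equation}
\end{proposition}
\begin{proof}
Let $g_z=\int_0^1\nabla v(\cdot-tz)\,\mathrm{d}t$ and $k_z(x)=\knl(x,x-z)$. Then $\grad v(x,x-z)=g_z(x)\cdot z\,\Wd(z)$ and $\|g_z\|\le\|\nabla v\|$. This gives $\|\grad v\|<\infty$, as well as
\[
\|\knl\grad v-\Ld(\kappa\nabla v)\|
\le\sqrt n\sup_{|z|<\delta}\|k_zg_z-\kappa\nabla v\|
\le\sqrt n\sup_{|z|<\delta}\big(\overline\kappa\|g_z-\nabla v\|+\|(k_z-\kappa)\nabla v\|\big).
\]
Translations are continuous in $L^2$, so $\|g_z-\nabla v\|\to0$ as $z\to0$. For the same reason, the uniformly bounded functions $|k_z-\kappa|\le|\kappa(\cdot-z)-\kappa|$ tend to zero in measure, and $\|(k_z-\kappa)\nabla v\|\to0$ by dominated convergence. This proves the first limit. The second is the case $\kappa\equiv\underline\kappa$.
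\end{proof}

\section{A completed square and an upper estimate for the local objective}\label{sec:square}

We measure how far the nonlocal flux is from obeying Fourier's law with the \emph{local} temperature. The computation is a variant of the hypercircle identity of Prager and Synge~\cite{PS47}. The symmetry argument in its first term is taken from~\cite[Proposition~5.1]{EB21}.

\begin{proposition}\label{prop:square}
Let $\kappa_\delta,\kappa\in\kadmb$ satisfy $\kappa_\delta\wsto\kappa$ in $L^\infty(\Omega)$. Let $\qnl_\delta$ be the nonlocal flux for $\kappa_\delta$, let $u$ be the local temperature for $\kappa$, and put $\rnl_\delta=\qnl_\delta+\Ld(\kappa_\delta\nabla u)$. Then
\begin{equation}\label{eq:square}
\frac12\iint\kappa_\delta^{-1}(x)\,\rnl_\delta^{\,2}\dx'\dx=i_\delta(\kappa_\delta)-i(\kappa)+o(1).
\end{equation}
In particular, $i(\kappa)\le\liminf_{\delta\searrow0}i_\delta(\kappa_\delta)$.
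\end{proposition}
\begin{proof}
Since $\rnl_\delta=\qnl_\delta+\kappa_\delta(x)\Ld\nabla u$, identity~\eqref{eq:moment} shows that the left-hand side equals
\[
\frac12\iint\kappa_\delta^{-1}(x)\,\qnl_\delta^{\,2}\dx'\dx+(\qnl_\delta,\Ld\nabla u)+\frac12\int_\Omega\kappa_\delta|\nabla u|^2\dx.
\]
By the formula for the flux in Proposition~\ref{prop:state}, $\qnl_\delta^{\,2}$ is symmetric in $(x,x')$. We may thus replace $\kappa_\delta^{-1}(x)$ by $\knl_\delta^{-1}$ in the first term, which is therefore $i_\delta(\kappa_\delta)$. As $\qnl_\delta\in\Qd(f)$ is bounded, \eqref{eq:cons} shows that the second term is
\[
(\qnl_\delta,\grad u)+o(1)=-\ell(u)+o(1)=-2i(\kappa)+o(1).
\]
The third term tends to $\frac12(\kappa\nabla u,\nabla u)=i(\kappa)$, because $|\nabla u|^2\in L^1(\Omega)$.
\end{proof}

\section{Reciprocity and convergence to the local problem}\label{sec:recip}

By~\eqref{eq:values}, the objectives are linear functions of the temperatures, so weak convergence of the temperatures is all we need. We test each state equation with the temperature coming from the other one, as in Betti's reciprocity theorem or in the energy method of homogenization~\cite{MT97}. The integration by parts~\eqref{eq:parts} is the standard one for nonlocal gradients, cf.~\cite{MS15}.

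\begin{proposition}\label{prop:recip}
For each $\kappa\in\kadmb$ we have $\lim_{\delta\searrow0}i_\delta(\kappa)=i(\kappa)$.
\end{proposition}
\begin{proof}
Let $u$ and $u_\delta$ solve~\eqref{eq:state}. By Proposition~\ref{prop:state} and~\eqref{eq:iso}, every sequence of horizons has a subsequence along which $u_\delta\wto w$ in $L^2(\Rn)$ and $\Rd\grad u_\delta\wto g$ in $L^2(\Rn;\Rn)$. It suffices to show that $\ell(w)=\ell(u)$.

For $\phi\in C_c^\infty(\Rn)$, a shift in $x$ followed by the substitution $z\mapsto-z$ gives
\begin{equation}\label{eq:parts}
\int\phi\,\Rd\grad u_\delta\dx
=\int z\,\Wd^2(z)\int u_\delta(x)[\phi(x)-\phi(x+z)]\dx\dz
=-\int u_\delta\,\Rd\grad\phi\dx.
\end{equation}
Fubini's theorem applies on both sides, since $|z|\Wd(z)$, $\phi$, $u_\delta$, $\grad\phi$ and $\grad u_\delta$ are square integrable. By~\eqref{eq:iso} and~\eqref{eq:cons}, $\Rd\grad\phi\to\nabla\phi$ strongly in $L^2$. Hence $\int\phi g\dx=-\int w\nabla\phi\dx$, that is, $g=\nabla w$ on $\Rn$. Since $w$ vanishes outside $\Omega$, \eqref{eq:H10} gives $w\in\Uz$.

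Now test the nonlocal equation with $u$, apply~\eqref{eq:cons}, and test the local equation with $w$:
\[
\ell(u)=(\grad u_\delta,\knl\grad u)=(\Rd\grad u_\delta,\kappa\nabla u)+o(1)
\longrightarrow(\nabla w,\kappa\nabla u)=\ell(w).\qedhere
\]
\end{proof}

We arrive at the main result. Points 1--3 are~\cite[Theorem~6.4]{EB21}, and point 4 is a by-product of the proof.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problems}, let $\delta\searrow0$.
\begin{enumerate}
\item The functions $i_\delta$ $\Gamma$-converge to $i$ on $\kadmb$ with the weak$^*$ topology of $L^\infty(\Omega_{\bar\delta})$.
\item The optimal values converge: $d^*_\delta\to d^*$ and $p^*_\delta\to p^*$.
\item Let $(\kappa_\delta,\qnl_\delta)$ solve the dual problem in~\eqref{eq:nl}. Then every subsequence of $(\kappa_\delta,\Rd\qnl_\delta)$ has a further subsequence converging weakly$^*$ in $L^\infty(\Omega)$ in the first component and weakly in $L^2(\Omega;\Rn)$ in the second. Every limit point $(\kappa,q)$ solves the dual problem in~\eqref{eq:loc}.
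\item Along such a subsequence, $\|\Rd\qnl_\delta+\kappa_\delta\nabla u\|\to0$, where $u$ is the local temperature for $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:square} is the liminf inequality, and by Proposition~\ref{prop:recip} constant sequences are recovery sequences. This is point 1.

Take any $\kappa_\delta\in\kadmd$ with $i_\delta(\kappa_\delta)-d^*_\delta\to0$. Every subsequence has a further one along which $\kappa_\delta\wsto\kappa\in\kadm$ in $L^\infty(\Omega)$. Along any subsequence with this property, and for every $\lambda\in\kadm\subset\kadmd$, the same two propositions give
\[
i(\kappa)\le\liminf d^*_\delta\le\limsup d^*_\delta\le\lim i_\delta(\lambda)=i(\lambda).
\]
Thus $i(\kappa)=d^*$, and the choice $\lambda=\kappa$ shows that $d^*_\delta\to d^*$. This limit does not depend on the subsequence. Since $p^*=-d^*$ and $p^*_\delta=-d^*_\delta$ by~\eqref{eq:values}, point 2 follows.

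If $(\kappa_\delta,\qnl_\delta)$ is optimal, then $i_\delta(\kappa_\delta)=d^*_\delta$, and $\qnl_\delta$ is the nonlocal flux for $\kappa_\delta$ by Proposition~\ref{prop:state}. Along any subsequence as above, the right-hand side of~\eqref{eq:square} tends to zero. As $\kappa_\delta\le\overline\kappa$, we obtain from~\eqref{eq:iso} that
\[
\|\Rd\qnl_\delta+\kappa_\delta\nabla u\|=\|\Rd\rnl_\delta\|\le\|\rnl_\delta\|\to0.
\]
Since $\kappa_\delta\nabla u\wto\kappa\nabla u$ in $L^2$, it follows that $\Rd\qnl_\delta\wto q=-\kappa\nabla u$. By Proposition~\ref{prop:state}, $q\in\Q(f)$ and $\Idloc(\kappa;q)=i(\kappa)=d^*$. This proves points 3 and 4.
\end{proof}

\begin{remark}
The proof does not use the existence of optimal designs, and it shows that $d^*$ is attained. That $d^*_\delta$ is attained follows from the usual convexity argument, cf.~\cite{CM70,EB21}. Indeed, the harmonic mean is concave, so~\eqref{eq:values} expresses $i_\delta$ as a supremum of convex continuous functions on the closed, bounded, convex set $\kadmd\subset L^2(\Od)$.
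\end{remark}

\begin{remark}\label{rem:means}
Points 1--3 also hold when $\knl$ is any continuous symmetric mean of $\kappa(x)$ and $\kappa(x')$ lying between their minimum and their arithmetic mean, for example the geometric one. Only Proposition~\ref{prop:square} and the last paragraph of the proof need a change. Put $a_\delta(x,x')=\frac12[\kappa_\delta(x)+\kappa_\delta(x')]$ and $\rnl_\delta=\qnl_\delta+a_\delta\grad u$. Since $a_\delta^{-1}\le\knl_\delta^{-1}$, symmetry and~\eqref{eq:cons} give
\[
\tfrac12(a_\delta^{-1}\rnl_\delta,\rnl_\delta)\le i_\delta(\kappa_\delta)-\ell(u)+\tfrac12(\kappa_\delta(x)\grad u,\grad u)=i_\delta(\kappa_\delta)-i(\kappa)+o(1).
\]
Points 1 and 2 follow as before, and $\|\rnl_\delta\|\to0$ along convergent subsequences of optimal designs. For $p\in L^2(\Omega;\Rn)$, the symmetric part of $\Ld p$ has norm at most $\frac12\sqrt n\sup_{|z|<\delta}\|p-p(\cdot-z)\|=o(1)$. As $a_\delta\grad u$ is the antisymmetric part of $\kappa_\delta(x)\grad u$, we get
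\[
-(\Rd\qnl_\delta,p)=(a_\delta\grad u,\Ld p)+o(1)=(\kappa_\delta(x)\grad u,\Ld p)+o(1)\longrightarrow(\kappa\nabla u,p),
\]
which gives point 3.
\end{remark}

We close with a comparison with the earlier proofs. The quoted Poincar\'e inequality, the closed range theorem and the theory of mixed problems in~\cite[Sections~3 and~4]{EB21} are replaced by a change of variables and the Riesz theorem. The square~\eqref{eq:square} replaces~\cite[Section~5]{EB21}. It exhibits the limit flux explicitly, so we neither pass to the limit in the divergence constraint nor prove joint lower semicontinuity in $(\kappa,q)$. Reciprocity replaces the smoothing, the principal value computation and the correction of fluxes in~\cite[Section~6]{EB21}, with~\eqref{eq:H10} taking the place of the density of smooth fields in $H(\operatorname{div})$.

The alternative primal proof outlined at the end of~\cite{EB21} relies on the generalized Ponce inequality, and concerns the optimal values. Among the primal arguments known to us, \cite[Section~3]{FBS26} is the closest to Proposition~\ref{prop:recip}, since it too moves a finite difference onto a smooth test function. It then derives an energy lower bound from Young's inequality and a density argument, and combines it with the convergence of energies and strong compactness to treat minimizers. That route applies to all exponents $1<p<\infty$. For the linear equation considered here, the last line of the proof of Proposition~\ref{prop:recip} makes these further steps unnecessary.

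\begin{thebibliography}{BBM01}

\bibitem[AF03]{AF03}
R.~A. Adams and J.~J.~F. Fournier.
\newblock \emph{Sobolev Spaces}. Second edition, Academic Press, 2003.

\bibitem[AM15]{AM15}
F.~Andr\'es and J.~Mu\~noz.
\newblock Nonlocal optimal design: a new perspective about the approximation of solutions in optimal design.
\newblock \emph{J. Math. Anal. Appl.}, 429:288--310, 2015.

\bibitem[BBM01]{BBM01}
J.~Bourgain, H.~Brezis, and P.~Mironescu.
\newblock Another look at Sobolev spaces.
\newblock In \emph{Optimal Control and Partial Differential Equations}, pages 439--455. IOS Press, 2001.

\bibitem[CM70]{CM70}
J.~C\'ea and K.~Malanowski.
\newblock An example of a max-min problem in partial differential equations.
\newblock \emph{SIAM J. Control}, 8:305--316, 1970.

\bibitem[Du19]{Du19}
Q.~Du.
\newblock \emph{Nonlocal Modeling, Analysis, and Computation}. SIAM, 2019.

\bibitem[EB20]{EB20}
A.~Evgrafov and J.~C. Bellido.
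\newblock Nonlocal control in the conduction coefficients: well-posedness and convergence to the local limit.
\newblock \emph{SIAM J. Control Optim.}, 58, 2020. arXiv:1905.01931.

\bibitem[EB21]{EB21}
A.~Evgrafov and J.~C. Bellido.
\newblock The nonlocal Kelvin principle and the dual approach to nonlocal control in the conduction coefficients.
\newblock arXiv:2106.06031, 2021.

\bibitem[Evg26]{Evg26}
A.~Evgrafov.
\newblock Free-material optimization in a peridynamic world.
\newblock arXiv:2610.19776, 2026.

\bibitem[FBS26]{FBS26}
J.~Fern\'andez Bonder and A.~Salort.
\newblock Localization and homogenization of anisotropic fractional energies.
\newblock arXiv:2611.31416, 2026.

\bibitem[FK22]{FK22}
G.~Foghem and M.~Kassmann.
\newblock A general framework for nonlocal Neumann problems.
\newblock arXiv:2204.06793, 2022.

\bibitem[MS15]{MS15}
T.~Mengesha and D.~Spector.
\newblock Localization of nonlocal gradients in various topologies.
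\newblock \emph{Calc. Var. Partial Differential Equations}, 52:253--279, 2015.

\bibitem[MSS25]{MSS25}
T.~Mengesha, A.~J. Salgado, and J.~M. Siktar.
\newblock Asymptotic compatibility of parametrized optimal design problems.
\newblock \emph{ESAIM Math. Model. Numer. Anal.}, 59:3069--3105, 2025.

\bibitem[MT97]{MT97}
F.~Murat and L.~Tartar.
\newblock $H$-convergence.
\newblock In \emph{Topics in the Mathematical Modelling of Composite Materials}, pages 21--43. Birkh\"auser, 1997.

\bibitem[Mu\~n21]{Mun21}
J.~Mu\~noz.
\newblock Generalized Ponce's inequality.
\newblock \emph{J. Inequal. Appl.}, 2021. arXiv:1909.04146.

\bibitem[Pon04]{Pon04}
A.~C. Ponce.
\newblock An estimate in the spirit of Poincar\'e's inequality.
\newblock \emph{J. Eur. Math. Soc.}, 6:1--15, 2004.

\bibitem[PS47]{PS47}
W.~Prager and J.~L. Synge.
\newblock Approximations in elasticity based on the concept of function space.
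\newblock \emph{Quart. Appl. Math.}, 5:241--269, 1947.

\bibitem[SE23]{SE23}
M.~Schytt and A.~Evgrafov.
\newblock The dual approach to optimal control in the coefficients of nonlocal nonlinear diffusion.
\newblock arXiv:2306.08435, 2023.

\bibitem[Spe15]{Spe15}
D.~Spector.
\newblock $L^p$-Taylor approximations characterize the Sobolev space $W^{1,p}$.
\newblock \emph{C. R. Math. Acad. Sci. Paris}, 353:327--332, 2015.

\end{thebibliography}

\end{document}
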